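# Capacitated Online Facility Service Leasing: With k Services and O(log k) Overload, the Optimal Exponent of k Is 1/2

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Leasing, Capacities, Online Algorithms, Lower Bounds, Competitive Analysis.

**Abstract:** A clinic can see only so many patients a day, however many services are leased there. Markarian and Khallouf introduced the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL) and asked what happens when capacities are added. We study this question for randomized algorithms with unrestricted running time, against an oblivious adversary. Capacities are daily, the clients of a day are revealed together, and a bound on the total number of clients is known. For $k$ services, we give an algorithm that exceeds capacities by a factor $O(\log k)$ and is $O(\sqrt k)$-competitive, up to factors polylogarithmic in the size of the instance. We prove that the exponent $1/2$ cannot be lowered, even if capacities may be exceeded by a factor $k^{o(1)}$. We also prove that no algorithm is polylogarithmic in both cost and overload. If capacities must be respected exactly, two services already force a ratio of $\sqrt m/\log^{O(1)}m$, with $m$ facilities and at most $m^2$ clients. None of the lower bounds needs a complexity assumption.

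## 1 INTRODUCTION

Communities lease medical services during an epidemic because their own hospitals are full. The places they lease from fill up too, so a leasing plan is useful only if the patients it sends to a clinic can be admitted there.

More generally, picture a company that leases services at several locations, for durations of its choice, and pays a dormant fee whenever a reserved service is not leased. Each day brings clients who need several services at once. A client may visit several locations and takes up one place at each. The company must commit to leases without knowing who comes next.

Markarian and Khallouf (2021a) modeled this scenario, without limits on the number of places, as the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL). They proposed adding capacities to the facilities, to the services, or to both. We allow both kinds and call the result *capacitated OFSL*.

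An online algorithm has *overload* $\alpha$ if it never exceeds a capacity by more than a factor $\alpha$. It has *competitive ratio* $\rho$ if, on every input fixed in advance, its expected cost is at most $\rho$ times that of the best offline solution that respects the capacities. The algorithm sees all clients of a day before serving them, and its running time is unrestricted. Our bounds use these parameters:

- $k$ is the number of services
- $m$ is the number of facility locations
- $n$ is a known bound on the total number of clients
- $L$ is the number of lease types, whose lengths are distinct powers of two
- $l_{max}$ is the longest lease length, and $N=mnk\,l_{max}$

**Results.** We prove three theorems.

1. There is a randomized algorithm with overload $O(\log k)$ and competitive ratio $O(\sqrt k\,L(\log m+L\log k)\log(nk))$. This ratio is $O(\sqrt k\log^4N)$.
2. For all constants $\varepsilon,c>0$, no randomized algorithm with overload $k^{o(1)}$ has ratio $O(k^{1/2-\varepsilon}\log^cN)$. Moreover, on infinitely many instance sizes, every algorithm has overload or ratio $2^{\Omega(\sqrt{\log N})}$.
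3. Without overload, the ratio is at least $\sqrt m/\log^{O(1)}m$ for infinitely many $m$, even when $k=2$ and $n\le m^2$.

The first two results determine the exponent of $k$, and the third shows that the overload in the first cannot be dropped. The lower bounds use only one lease type, unit facility capacities, and no dormant fees.

Capacities are costly because a client must then find many of its services in one place. The algorithm has to learn which *combination* of services each facility should hold. Roughly, learning a combination of $w$ services costs a factor $w$, while leasing all $k$ services costs a factor $k/w$. Our algorithm balances the two, and our lower bound shows that the balance is essentially optimal.

**Outline.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 represents leasing plans as paths in trees. Sections 5 and 6 present and analyze the algorithm. Section 7 proves the lower bounds, and Section 8 lists open questions.

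## 2 RELATED WORK

Online leasing goes back to the *Parking Permit* problem (Meyerson, 2005) and was later extended to covering and location problems (Abshoff et al., 2016). Uncapacitated non-metric facility location has an $O(\log m\log n)$-competitive algorithm (Alon et al., 2006). For uncapacitated OFSL, Markarian and Khallouf (2021a) state the ratio $O(\log(n+m\,l_{max})\log(Lm))$, which does not involve $k$. They also studied a metric variant (Markarian and Khallouf, 2021b). A square root of the number of services appears in metric multi-commodity facility location (Castenow et al., 2020). There it comes from discounts on bundles, whereas our prices are additive.

When a facility is opened as a whole, capacities are much less harmful. Bounds that are polylogarithmic in both cost and overload are known for capacitated facility location and machine activation, in models where clients stay forever (Azar et al., 2013; Buchbinder et al., 2014b). In our model, consider one service, one lease spanning the whole input, and distances $0$ or $\infty$. This is a case of online submodular cover, so the ratio $O(\log m\log n)$ is achievable without overload (Gupta and Levin, 2020). Theorems 2 and 3 show that neither kind of guarantee extends to several services. We know of no earlier bounds for capacitated OFSL in general.

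The closest lower bounds are recent. Doron-Arad and Naor (2026) proved an $\Omega(\sqrt m)$ bound for randomized online set cover with exponentially many elements; see also (Levin, 2026). Theorem 3 follows their scheme of revealing a hidden solution gradually, and uses capacities to make polynomially many clients suffice. Hoppenworth et al. (2026) proved a bound exponential in $\sqrt{\log |V|}$ for online directed Steiner network on a vertex set $V$. From them we take the idea of hiding a low-degree polynomial, revealing one value per round, and applying list recovery on lines. In Theorem 2, capacities replace their purchased line labels, and a concatenated code brings the exponent up to $1/2$. Our interpolation argument is in the style of (Sudan, 1997; Guruswami et al., 2009).

Our algorithm uses entropic regularization (Buchbinder et al., 2014a) and its weighted form on trees (Bubeck et al., 2019). Balancing learning against buying everything has a precedent in online set cover (Korman, 2005). The use of the Local Lemma to bound congestion follows (Leighton et al., 2001).

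## 3 PROBLEM DESCRIPTION

Like Markarian and Khallouf (2021a), we work in Meyerson's *Interval Model*. The lease lengths $l_{max}=l_1>\dots>l_L$ are powers of two. For each type $i$, the days are cut into consecutive *windows* of length $l_i$, so windows are nested. A lease may be bought on any day and lasts until the end of the current window of its type.

**Definition 1.** *(capacitated OFSL) Each of $m$ facilities offers some of $k$ services. A type-$i$ lease of service $s$ at facility $j$ costs $p_{jsi}\ge0$. Each offered pair $(j,s)$ has a nonnegative dormant fee, due on every day on which the pair is not leased. Positive integer capacities $u_j$ and $u_{js}$ are given, as is a bound $n$ on the total number of clients.*

*Each day a set of clients is revealed. Client $c$ requests a nonempty set of services and has a distance $d_{cj}\in[0,\infty]$ to each facility $j$. A client together with one of its requested services is a* demand. *Every demand must be assigned that day to a facility at which its service is leased. Client $c$ is* connected *to $j$, at cost $d_{cj}$, if at least one of its demands is assigned to $j$. On each day, at most $u_j$ clients may be connected to $j$, and at most $u_{js}$ demands for $s$ may be assigned to $j$. The objective is the sum of leasing costs, dormant fees and connecting costs.*

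We assume that the optimal cost $Opt$ is finite. Overload $\alpha$ replaces each capacity $u$ by $\alpha u$ for the algorithm only. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

We use three standard tools (Beck and Fiala, 1981; Mitzenmacher and Upfal, 2005).

- *Chernoff bounds.* Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\mu$.
- *Beck–Fiala theorem.* If a $0/1$ matrix has at most $K$ ones per column, the coordinates of any real vector can be rounded up or down so that its product with each row changes by at most $K$.
- *Local Lemma.* Consider events determined by independent variables. If each has probability at most $p$ and shares variables with at most $1/(ep)$ events, itself included, then some outcome avoids them all.

## 4 GRAPH FORMULATION

In this section we give each facility two trees, whose root-to-leaf paths describe what it holds on a given day.

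**Menus.** Let $\kappa=\lceil\sqrt k\rceil$. For facility $j$ and type $i$, sort the offered services by increasing price $p_{jsi}$.

- The *cheap menu* consists of the prefixes of this order. It has at most $k+1$ members.
- The *small menu* consists of the sets of at most $\kappa$ offered services. It has at most $(k+1)^\kappa$ members.

Both menus contain the empty set.

**Nodes.** Facility $j$ has a *cheap tree* and a *small tree*, both of depth $L$. A node $P$ of depth $i$ is a sequence $(W_1,\dots,W_i)$, labeled with the current window of type $i$. Each $W_{i'}$ comes from the tree's menu for type $i'$. The *price* of the node is $p_P=\sum_{s\in W_i}p_{jsi}$, and buying the node means leasing $W_i$ for its window. A node lives for the duration of its window and is then replaced by a new one. Roots live forever and have price $0$.

**Edges and weights.** The parent of $(W_1,\dots,W_i)$ is $(W_1,\dots,W_{i-1})$. Each root has weight $1/(2m)$, and the weight $\pi_P$ of a node is divided equally among its children. On each day, the weights of the leaves of all $2m$ trees sum to $1$.

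**Rosters.** A *roster* for a leaf $P=(W_1,\dots,W_L)$ of facility $j$ is a set $\sigma$ of the day's demands, possibly empty, such that:

- its services lie in $W_1\cup\dots\cup W_L$
- its clients are at finite distance from $j$
- assigning all of $\sigma$ to $j$ respects $u_j$ and every $u_{js}$

Let $d(P,\sigma)$ be the sum of $d_{cj}$ over the clients appearing in $\sigma$.

**Lemma 1.** *One can choose, for every day and tree, a leaf and a roster so that the following hold.*

*(i) Each day's rosters partition its demands, and the total cost $\sum d(P,\sigma)$ over all days is at most $2\,Opt$.*

*(ii) A node that lies on a chosen root-to-leaf path on one day does so throughout its life.*

*(iii) The set $\mathcal P^*$ of these nodes satisfies*
$$\sum_{P\in\mathcal P^*}p_P\ln(1+1/\pi_P)=O\big(\sqrt k\,(\log m+L\log k)\big)\,Opt.$$

*Proof.* Fix a facility and a window. Let $W$ be the set of services that the optimum leases there for that window, at total price $p$. In the small tree choose the last $\min(\kappa,|W|)$ members of $W$ in the sorted order. They cost at most $p$. In the cheap tree choose the shortest prefix containing the rest of $W$. Each member of this prefix costs at most $p/\kappa$, so the prefix costs at most $\sqrt k\,p$.

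These choices define one path per tree and day. They satisfy (ii) because windows are nested. We have $1/\pi_P\le2m(k+1)^{\kappa L}$ in a small tree and $1/\pi_P\le2m(k+1)^L$ in a cheap tree, which gives (iii).

Every service that the optimum holds at a facility belongs to one of its two chosen leaves. Divide the demands assigned to the facility between the two leaves accordingly. Both parts are rosters, and each connection is counted at most twice. This gives (i). □

## 5 ONLINE ALGORITHM

The algorithm keeps a probability distribution over the leaves of each tree and follows it with random tokens.

**Distributions.** On each day there is a variable $x_{P\sigma}\ge0$ for each leaf $P$ and each roster $\sigma$ for $P$. For any node $P$, let $a_P$ be the sum of the variables of the leaves in its subtree. Let $a'_P$ be yesterday's value of $a_P$. We set $a'_P=1$ for roots and $a'_P=0$ for other nodes born today.

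Write $d(x)=\sum d(P,\sigma)x_{P\sigma}$. The *coverage* of a demand is the sum of $x_{P\sigma}$ over the pairs whose roster contains it. The daily program is
$$\min\ \ d(x)+\sum_Pp_P\int_{a'_P}^{a_P}\ln\frac{z+\pi_P}{a'_P+\pi_P}\,dz\tag{1}$$
subject to $a_P=1$ for every root, and coverage at least $1/2$ for every demand.

The feasible set is compact, and it is nonempty by Lemma 1. We pick a minimizer by a fixed rule, so $x$ depends only on the input.

**Tokens.** Each tree carries $\lambda=\lceil16\ln(2nk)\rceil$ tokens, and all tokens move independently. We maintain that a token ends the day at leaf $P$ with probability $a_P$.

A token begins the day at the deepest surviving node of its previous path, or at the root on the first day. It is therefore in the subtree of $P$ with probability $a'_P$. We couple this distribution with the new one from the leaves upward. In each subtree, we match as much of the still unmatched old mass as possible with still unmatched new mass. The token moves according to this coupling.

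The mass matched inside the subtree of $P$ is $\min(a_P,a'_P)$. Hence the token enters that subtree from outside with probability $(a_P-a'_P)^+$.

---

**Algorithm 1: Online Algorithm for capacitated OFSL (one day).**

**Phase 0.** For each offered pair $(j,s)$, follow the leasing rule of Lemma 2.

**Phase 1.** Solve program (1).

**Phase 2.** Move the tokens. Buy node $P$ whenever a token enters its subtree. For each leaf $P$ holding $\nu_P$ tokens, set $\tilde x_{P\sigma}=x_{P\sigma}\nu_P/(\lambda a_P)$, with $\tilde x_{P\sigma}=0$ if $\nu_P=0$.

**Phase 3.** If every demand has coverage at least $1/4$ under $\tilde x$, assign the demands by Lemma 5. Otherwise the day *fails*: buy and use a cheapest set of leases and connections that serves this day alone within the capacities.

---

In each tree the entries of $\tilde x$ sum to $1$. They are positive only at leaves whose entire path has been bought, and $\mathbb E[\tilde x]=x$.

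## 6 COMPETITIVE ANALYSIS

We treat the phases in turn.

**Phase 0.** This phase takes care of the dormant fees.

**Lemma 2.** *There is an online leasing rule, independent of the clients, whose leases and dormant fees cost at most $4\,Opt$.*

*Proof.* Fix an offered pair. Let $F(t)$ be the least cost of its leases and fees over days $1,\dots,t$ when no client arrives. If the fee or one of the prices is zero, we pay nothing. Otherwise $F$ is positive, nondecreasing and unbounded.

On a day $t$ for which we have no plan, take the largest $\tau$ with $F(\tau)\le2F(t)$. On days $t,\dots,\tau$, follow an optimal plan for days $1,\dots,\tau$. This costs at most $2F(t)$, and $F$ more than doubles between the starting days of consecutive plans. The total is thus at most four times the value of $F$ on the last day. The optimum spends at least that value on the pair. Summing over pairs proves the lemma. □

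Leases bought in the other phases can only lower the fees, so we may now ignore fees.

**Phase 1.** Fix a day $t$ and put
$$\beta_P=p_P\ln\frac{a_P+\pi_P}{a'_P+\pi_P}.$$
Program (1) has a differentiable convex objective and linear constraints, so the Karush–Kuhn–Tucker conditions hold. They give a multiplier $\mu_e\ge0$ for each demand $e$, positive only if its coverage is exactly $1/2$, and a real multiplier $\gamma$ for each tree.

Let $\Gamma_P$ be the multiplier of the tree of $P$ plus the sum of $\beta$ along the path from the root to $P$, inclusive. For every leaf $P$ and roster $\sigma$, the conditions say
$$\sum_{e\in\sigma}\mu_e\le d(P,\sigma)+\Gamma_P,\qquad\text{with equality if }x_{P\sigma}>0.\tag{2}$$
Let $M_t=\sum_e\mu_e$. Multiplying (2) by $x_{P\sigma}$ and summing gives
$$\frac{M_t}2=d(x)+\sum_{\text{leaves }P}a_P\Gamma_P.\tag{3}$$

**Lemma 3.** *Every node satisfies $0\le\Gamma_P\le M_t$.*

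*Proof.* Descend from $P$ by always choosing the empty set. These nodes have price zero, so we reach a leaf with the same value of $\Gamma$. Inequality (2) for its empty roster gives $\Gamma_P\ge0$.

Call $P$ *growing* if $a_P>0$ and $a_P\ge a'_P$. Roots are growing. The values $a$ of the children of an internal node $P$ sum to $a_P$, and their values $a'$ sum to at most $a'_P$. Hence a growing internal node has a growing child.

Growing nodes have $\beta\ge0$. So if $P$ is growing, then $\Gamma_P\le\Gamma_{P'}$ for some leaf $P'$ with $a_{P'}>0$. Equality holds in (2) for some roster of $P'$, and thus $\Gamma_{P'}\le M_t$.

If $P$ is not growing, then $\beta_P\le0$, and $\Gamma_P$ is at most the value at its parent. Induction on the depth finishes the proof. □

Let $M=\sum_tM_t$. Inside a sum over days, each quantity refers to the day in question.

**Lemma 4.** *We have $M=O(\sqrt k\,(\log m+L\log k))\,Opt$. Furthermore,*
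$$\sum_td(x)\le\frac M2\qquad\text{and}\qquad\sum_t\sum_Pp_P(a_P-a'_P)^+\le\frac{3LM}2.$$

*Proof.* The inequality $X\ln(X/Y)\ge X-Y$ gives
$$(a_P+\pi_P)\beta_P\ge p_P(a_P-a'_P).\tag{4}$$
Fix a non-root node $P$, and let $\bar a\le1$ be the last value of $a_P$. Sums over the life of $P$ telescope:
$$\sum_t\beta_P=p_P\ln(1+\bar a/\pi_P),\qquad\sum_t(a_P+\pi_P)\beta_P\ge p_P\bar a\ge0.\tag{5}$$
Since $\pi_P\ln(1+\bar a/\pi_P)\le\bar a$, it also follows that $\sum_ta_P\beta_P\ge0$.

On each day,
$$\sum_{\text{leaves }P}a_P\Gamma_P=\sum_{\text{trees}}\gamma+\sum_Pa_P\beta_P.$$
Summing over days and using (3), we get $\sum_t\sum_{\text{trees}}\gamma\le M/2$.

Now add up (2) over all days, for the leaves and rosters of Lemma 1. By properties (i) and (ii) and by (5),
$$M\le2\,Opt+\sum_{P\in\mathcal P^*}p_P\ln(1+1/\pi_P)+\frac M2.$$
Property (iii) gives the first claim. The second follows from (3) and $\Gamma\ge0$.

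For the third, note that $\beta_P$ equals $\Gamma_P$ minus the value at the parent. By Lemma 3, $\beta_P^+\le\Gamma_P$. With (4) this yields
$$p_P(a_P-a'_P)^+\le(a_P+\pi_P)\Gamma_P.$$
Let $S_i$ be the sum of the right side over all days and all nodes of depth $i$. At an internal node, $a+\pi$ is the sum of its values at the children. Therefore
$$S_i-S_{i-1}=\sum_t\sum_{P\text{ of depth }i}(a_P+\pi_P)\beta_P\ge0$$
by (5). Finally, $S_L\le M/2+M$ by (3), Lemma 3, and the fact that the leaf weights sum to $1$. Hence $S_1+\dots+S_L\le3LM/2$. □

**Phase 2.** A token enters the subtree of $P$ with probability $(a_P-a'_P)^+$. By Lemma 4, the expected cost of this phase is at most $3\lambda LM/2$.

**Phase 3.** Under $\tilde x$, the coverage of a demand is a sum of independent contributions in $[0,1/\lambda]$, one per token. Its mean is at least $1/2$. It is thus below $1/4$ with probability at most $e^{-\lambda/16}\le1/(2nk)$. There are at most $nk$ demands in total, and a failed day costs at most $Opt$. So failed days cost at most $Opt$ in expectation.

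For the other days, let $\theta=4\lceil\ln(4k)\rceil$.

**Lemma 5.** *On a day that does not fail, the demands can be assigned to leased services with overload at most $54\theta$ and connecting cost at most $4\theta\,d(\tilde x)$.*

*Proof.* Fix a client $c$, and let $D_c$ be its share of $d(\tilde x)$. Sample each pair $(P,\sigma)$ in which $c$ appears, independently, with probability $\min(1,\theta\tilde x_{P\sigma})$.

The probability that some demand of $c$ lies in no sampled roster is at most $ke^{-\theta/4}\le1/4$. By Markov's inequality, the distances from $c$ to the facilities of the sampled pairs sum to more than $4\theta D_c$ with probability at most $1/4$. Condition on neither event occurring, and send each demand of $c$ to the facility of a sampled roster containing it. We call the outcome an *option* for $c$. Every option costs at most $4\theta D_c$, so any choice of one option per client meets the cost bound.

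A *resource* is a facility $j$, with capacity $u_j$, or a pair $(j,s)$, with capacity $u_{js}$. An option uses at most $2k$ resources. The conditioning at most doubles probabilities, rosters respect capacities, and $\tilde x$ has total mass $2$ at each facility. Hence the expected number of clients using a resource of capacity $u$ is at most $4\theta u$.

Let $K=2k+1$. Multiply the probabilities of all options by $2K$. Round them by the Beck–Fiala theorem, with one row per client and one per resource. We read each resulting integer as a number of *tickets* for its option. Every client has between $K$ and $3K$ tickets. A resource of capacity $u$ is used by at most $8K\theta u+K\le9K\theta u$ tickets. Divide these into $u$ groups of at most $9K\theta$ tickets each.

Every client now draws one of its tickets, uniformly and independently. The expected number drawn from a group is at most $9\theta$. So the number exceeds $54\theta$ with probability at most $2^{-54\theta}$. This event depends on at most $9K\theta$ clients, each of whom has tickets in at most $3K^2$ groups. Since $K\le e^{\theta/4}$, we have $e\cdot27K^3\theta\cdot2^{-54\theta}\le1$. By the Local Lemma, some draw takes at most $54\theta$ tickets from every group. We use that draw. □

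Altogether, the expected cost of the algorithm is at most $5\,Opt+3\lambda LM/2+2\theta M$. With the bound on $M$ from Lemma 4, we obtain our first theorem.

**Theorem 1.** *Capacitated OFSL has a randomized online algorithm, with unrestricted running time, whose overload is $O(\log k)$ and whose competitive ratio against an oblivious adversary is*
$$O\big(\sqrt k\cdot L\,(\log m+L\log k)\log(nk)\big).$$

## 7 LOWER BOUNDS

All instances in this section have one lease type, whose length is the least power of two covering the input. Facility capacities are $1$. There are no dormant fees, and service capacities are set to $n$, so they play no role. All distances are $0$ or $\infty$, and a client is *near* a facility if their distance is $0$.

Both constructions need a code with few codewords mostly inside any small set. We identify a word $w\in[Q]^r$ with the set $\{(i,w_i):i\in[r]\}\subseteq[r]\times[Q]$.

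**Lemma 6.** *Let $0<\eta\le1$, let $\Lambda>2Q/\eta$ be an integer, and let $|\Sigma|\le2^{\eta r/2}$. Let $E:\Sigma\to[Q]^r$ be a random map with uniform, $\Lambda$-wise independent values. With positive probability, the following holds for every $A\subseteq[r]\times[Q]$ with $|A|\le\eta rQ/6$: fewer than $\Lambda$ elements $z\in\Sigma$ satisfy $|E(z)\cap A|\ge\eta r$.*

*Proof.* For fixed $A$ and $z$, the size of $E(z)\cap A$ is a sum of independent indicators with mean at most $\eta r/6$. It reaches $\eta r$ with probability at most $2^{-\eta r}$. Take a union bound over $A$ and over sets of $\Lambda$ elements. The failure probability is at most $2^{rQ}(|\Sigma|2^{-\eta r})^\Lambda\le2^{rQ-\eta r\Lambda/2}<1$. □

### 7.1 Algorithms with Overload

**Parameters.** Fix positive integers $\alpha,\rho,v,\Delta,h,D$ with
$$\binom{\Delta+v}v\ge2\alpha\rho,\qquad\binom{D+h}h\ge2^{24}\alpha^5\rho.\tag{6}$$
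Let $\mathbb F$ be a field whose size $q$ is a power of two with $16\alpha\Delta D<q\le32\alpha\Delta D$. Write $\mathbb F^*$ for its nonzero elements. Put
$$T=2\alpha\rho,\quad\eta=\frac1{16\alpha},\quad C=8\alpha\rho,\quad r=\frac{2h\log_2q}\eta,\quad Q=\frac{6C}{\eta^2},\quad\Lambda=\frac{3Q}\eta.$$
Then $\Lambda/\eta<2^{24}\alpha^5\rho$. Fix a map $E:\mathbb F^h\to[Q]^r$ with the property in Lemma 6.

Let $G$ be the set of $h$-tuples of polynomials in $\mathbb F[Y]$ of degree at most $\Delta$. For $g\in G$ define
$$S(g)=\{(y,\omega):y\in\mathbb F^*,\ \omega\in E(g(y))\}.$$
This set has $R=(q-1)r$ elements. The next lemma says that a limited stock can prepare for only a few values of $g(0)$.

**Lemma 7.** *Let $A\subseteq\mathbb F^*\times([r]\times[Q])$ have at most $CR$ elements. Then the set*
$$B(A)=\{g(0):g\in G,\ |S(g)\cap A|\ge4\eta R\}$$
*has at most $\eta q^h$ elements.*

*Proof.* Let $A_y=\{\omega:(y,\omega)\in A\}$. Call $y$ *crowded* if $|A_y|>Cr/\eta=\eta rQ/6$. At most $\eta(q-1)$ values are crowded. For these put $Z_y=\emptyset$, and for the others put $Z_y=\{z:|E(z)\cap A_y|\ge\eta r\}$. By the choice of $E$, every $Z_y$ has fewer than $\Lambda$ elements.

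Consider polynomials $H(Y,X_1,\dots,X_h)$ of degree less than $\eta(q-1)$ in $Y$ and of total degree at most $D$ in the other variables. By (6), they have more than $(q-1)\Lambda$ coefficients. So some nonzero $H$ vanishes at every $(y,z)$ with $y\in\mathbb F^*$ and $z\in Z_y$. Dividing by a power of $Y$ preserves this property, and we may assume that $H(0,X)$ is a nonzero polynomial.

Suppose $|S(g)\cap A|\ge4\eta R$. Crowded values of $y$ contribute at most $\eta R$ to this intersection. Uncrowded values with $g(y)\notin Z_y$ also contribute at most $\eta R$. Hence $g(y)\in Z_y$ for at least $2\eta(q-1)$ values of $y$.

These values are roots of $H(Y,g(Y))$, whose degree is less than $\eta(q-1)+\Delta D\le2\eta(q-1)$. That polynomial is therefore zero, and $H(0,g(0))=0$. By the Schwartz–Zippel lemma, $H(0,X)$ has at most $(D/q)q^h\le\eta q^h$ zeros. □

**The instance.** The polynomials in $v$ variables of total degree at most $\Delta$ form a space of dimension at least $T$. Since $\Delta<q$, they are determined by their values. So there are points $\xi_1,\dots,\xi_T\in\mathbb F^v$ at which their values can be prescribed freely.

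- There is a facility for each $\phi\in G$.
- There is a service for each $(\xi,y,\omega)\in\mathbb F^v\times\mathbb F^*\times([r]\times[Q])$. Every facility offers every service at price $1$.
- The input has $T$ rounds and is determined by independent uniform $b_1,\dots,b_T\in\mathbb F^h$. Round $t$ has a day $(t,w)$ for each $w\in\mathbb F^v$.
- On day $(t,w)$ a client arrives for each $g\in G$. It requests the services $(\xi_t+yw,y,\omega)$ with $(y,\omega)\in S(g)$. It is near $\phi$ exactly when $g(0)=\phi(0)+b_t$.

Thus $m=q^{(\Delta+1)h}$ and $n=Tq^vm$, and
$$k=O(q^{v+1}\alpha^4\rho\,h\log q),\qquad\log N=O\big((\Delta h+v)\log q+\log\rho\big).\tag{7}$$

**Lemma 8.** *No randomized algorithm has overload at most $\alpha$ and ratio at most $\rho$ on all these inputs.*

*Proof.* Let $U=mq^vR$, the number of demands in a round. We first show that $Opt\le U$. Choose an $h$-tuple $f$ of $v$-variate polynomials of degree at most $\Delta$, with $f(\xi_t)=b_t$ for all $t$. At facility $\phi$, lease the $q^vR$ services $(\xi,y,\omega)$ with $\omega\in E(f(\xi)+\phi(y))$. On day $(t,w)$, send to $\phi$ the client
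$$g(Y)=f(\xi_t+Yw)+\phi(Y).$$
This is a bijection between facilities and clients. Each client is near its facility and finds all its services there.

Now suppose the algorithm exists. Its expected number of leases is at most $\rho U$. Fix a round $t$, and call a lease *old* if it was bought before this round. The old leases are independent of $b_t$. Let
$$A_{\phi,w}=\{(y,\omega):\phi\text{ has an old lease of }(\xi_t+yw,y,\omega)\}.$$
Since $y\ne0$, each service corresponds to exactly one $w$. For a uniformly random pair $(\phi,w)$, the expected size of $A_{\phi,w}$ is therefore at most $\rho R$. The size exceeds $CR$ with probability at most $\rho/C=2\eta$.

Call $(\phi,w)$ *prepared* if $\phi(0)+b_t\in B(A_{\phi,w})$. By Lemma 7 and independence, a random pair is prepared with probability at most $3\eta$. If the pair is not prepared, every client near $\phi$ on day $(t,w)$ finds fewer than $4\eta R$ of its services among the old leases of $\phi$.

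A facility takes at most $\alpha$ clients a day. So the expected number of demands of round $t$ served by old leases is at most
$$mq^v\cdot\alpha\,(3\eta R+4\eta R)=\tfrac7{16}U.$$
The other demands are served by leases bought during the round. Such a lease is useful on only one day of the round, and serves at most $\alpha$ demands on that day. The round thus costs more than $U/(2\alpha)$ in expectation. The $T$ rounds together cost more than $\rho U$, a contradiction. □

**Theorem 2.** *The following hold for randomized algorithms against an oblivious adversary, even with one lease type, unit prices and unit facility capacities.*

*(a) For all constants $a,c\ge0$ and $\varepsilon>0$, there is a $\delta>0$ such that no algorithm has both overload $O(k^\delta\log^aN)$ and ratio $O(k^{1/(2+a)-\varepsilon}\log^cN)$.*

*(b) There is a constant $c_0>0$ such that no algorithm has both overload and ratio $O(2^{c_0\sqrt{\log N}})$.*

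*Proof.* (a) We may assume $\varepsilon<1/(2+a)$. Fix an integer $v$ with $2\varepsilon v>a+c+5$, and let $\Delta\to\infty$. Choose
$$\alpha=\lceil\Delta^{a+1/v}\rceil,\qquad\rho=\Big\lfloor\frac{(\Delta/v)^v}{2\alpha}\Big\rfloor,\qquad D=h=\lceil\log_2(2^{24}\alpha^5\rho)\rceil.$$
Then (6) holds, $\rho=\Omega(\Delta^{v-a-1})$, and $q=\Delta^{1+a+1/v+o(1)}$. By (7), $\log N\le\Delta^{1+o(1)}$ and, for large $\Delta$,
$$k\le\Delta^{(2+a)v+2+4a+4/v+o(1)}\le\Delta^\tau,\qquad\text{where }\tau=(2+a)v+4a+7.$$
Take $\delta=1/(2v\tau)$. Then $k^\delta\log^aN\le\Delta^{a+1/(2v)+o(1)}=o(\alpha)$. Since $2v\le\tau\le(2+a)(v+4)$, we also have
$$k^{1/(2+a)-\varepsilon}\log^cN\le\Delta^{v+4-2\varepsilon v+c+o(1)}=o(\rho).$$
An algorithm with both guarantees would contradict Lemma 8.

(b) Let $\alpha=\rho\to\infty$. Choose $h=1$, $D=2^{24}\rho^6$ and $\Delta=v=\lceil\log_2(2\rho^2)\rceil$. Then (6) holds and $q=\rho^{O(1)}$. By (7), $\log N=O(\log^2\rho)$, and Lemma 8 gives the claim. □

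The case $a=0$ of part (a) shows that the exponent in Theorem 1 is optimal.

### 7.2 Algorithms without Overload

With exact capacities, two services suffice to make the clients of one day evaluate a circuit.

**The code.** Let $r$ be a large power of two. Apply Lemma 6 with $Q=r$, $\eta=1/2$, $\Lambda=8r$ and $\Sigma=\{0,1\}^{r/4}$. For the random map, take a uniformly random polynomial of degree less than $8r$ over the field with $r^r$ elements. Field elements are read as words in $[r]^r$, and strings in $\Sigma$ are padded with zeros. Fix an outcome $E$ with the property in the lemma.

Multiplication in this field has Boolean circuits of size $r\log^{O(1)}r$ (von zur Gathen and Gerhard, 2013). By Horner's rule, a circuit of size $r^2\log^{O(1)}r$ computes from $z$ the $r^2$ bits $o_\omega$ that indicate whether $\omega\in E(z)$.

**Clauses.** The *main clauses* are:

- constantly many clauses of constant length per gate, stating that the gate is evaluated correctly
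- the unit clause $(\neg o_\omega)$ for each $\omega\in[r]\times[r]$
- both unit clauses $(z_i)$ and $(\neg z_i)$ for each input bit

As in (Tovey, 1984), give each occurrence of a variable its own *copy*. Tie the copies $y_1,\dots,y_\ell$ of a variable together by the *link clauses* $(\neg y_1\vee y_2),\dots,(\neg y_\ell\vee y_1)$, which force them to be equal.

**Facilities.** Each copy now occurs three times, and each occurrence becomes a facility with free leases.

- The occurrence in a main clause offers only service 1.
- The link occurrence of the same sign offers only service 2.
- The link occurrence of the opposite sign offers both services.

In addition, each $\omega$ has a *paid* facility, which offers service 1 at price $1$.

**Clients.** Suppose some bits of a string $z^*\in\Sigma$ have been revealed. The day's clients are the following.

- Each copy has a client that requests both services and is near its three occurrences.
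- Each link clause has a client that requests service 2 and is near the occurrences in that clause.
- Each main clause has a client that requests service 1 and is near the occurrences in that clause. The client of $(\neg o_\omega)$ is also near the paid facility $\omega$. Among the added unit clauses on input bits, only those stating a revealed bit of $z^*$ get a client.

**Lemma 9.** *Let $A$ be the set of leased paid facilities. The day can be served within the capacities, with no further paid lease, if and only if $E(z)\subseteq A$ for some $z$ that agrees with the revealed bits.*

*Proof.* Given such a $z$, evaluate the circuit. Send the client of each copy to its false occurrences, which jointly offer both services. Send the client of each clause to a true occurrence in the clause. The only clauses with a client but no true occurrence are the $(\neg o_\omega)$ with $\omega\in E(z)$, and their clients use paid facilities.

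Conversely, suppose the day is served. The client of a copy occupies the occurrence offering both services, or else both of the other two. In the first case make that occurrence false, and in the second make the other two false. Every false occurrence is then occupied by the client of its copy. So each clause client sits at a true occurrence or at a paid facility.

It follows that copies of a variable agree and that the circuit is evaluated correctly, on some $z$ consistent with the revealed bits. Whenever $o_\omega$ is true, the client of $(\neg o_\omega)$ uses the paid facility. Hence $E(z)\subseteq A$. □

**The input.** Choose $z^*$ uniformly. Reveal $\log_2(16r)$ new bits per day, for $T=\lfloor r/(4\log_2(16r))\rfloor$ days. Leasing $E(z^*)$ serves every day, so $Opt\le r$.

Consider a day that the algorithm begins with $|A|\le r^2/12$. By Lemma 6, fewer than $8r$ strings $z$ have $|E(z)\cap A|\ge r/2$. Each agrees with the day's new bits with probability $1/(16r)$. With probability at least $1/2$ none does, and Lemma 9 then forces at least $r/2$ new paid leases.

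If the final set $A$ has more than $r^2/12$ elements with probability at least $1/2$, the expected cost is at least $r^2/24$. Otherwise every day costs at least $r/8$ in expectation. In both cases the ratio is $\Omega(r/\log r)$.

Finally, $r^2\le m\le r^2\log^{O(1)}r$, and each day has at most $m$ clients. With unit capacities, any overload below $2$ is the same as none. We have proved our last theorem.

**Theorem 3.** *For infinitely many $m$, every randomized algorithm for capacitated OFSL with overload less than $2$ has ratio at least $\sqrt m/\log^{O(1)}m$ against an oblivious adversary. This holds with two services, one lease type, unit facility capacities, $n\le m^2$ and $l_{max}\le m$.*

## 8 DISCUSSION & FUTURE WORK

Once facilities have capacities, the number of services becomes a polynomial source of cost. For every overload from a sufficiently large multiple of $\log k$ up to $k^{o(1)}$, the optimal exponent of $k$ in the competitive ratio is $1/2$, if factors polylogarithmic in $N$ are set aside.

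Outside this range the trade-off is not settled. We do not know the smallest overload that permits a ratio polynomial in $k$ and $\log N$. It lies between $2$ and $O(\log k)$. For overload $\log^aN$ with $a>0$, we do not know whether the exponent $1/(2+a)$ in Theorem 2 can be attained.

Our lower bounds rely on facility capacities. Theorem 1 also covers instances in which only the services are capacitated, but we do not claim that it is optimal for them. The same is true of metric distances.

Finally, Algorithm 1 is not efficient, since it enumerates paths and rosters. It remains open which trade-offs can be achieved in polynomial time, and what happens if the clients of a day must be assigned one at a time.
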